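\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bfbeta}{\boldsymbol{\beta}}
\newcommand{\bfgamma}{\boldsymbol{\gamma}}
\newcommand{\bfw}{\boldsymbol{w}}
\newcommand{\bfe}{\boldsymbol{e}}
\newcommand{\bfl}{\boldsymbol{\ell}}
\newcommand{\bone}{b^{(1)}}
\newcommand{\btwo}{b^{(2)}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Hardness of Contextual Reserve Price Optimization\\ via a Direct Reduction from 3-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of fitting a linear model that maps the context of a second-price auction to a reserve price, so that revenue on a given sample is as large as possible. Huchette, Lu, Esfandiari and Mirrokni proved that the Exponential Time Hypothesis rules out a polynomial time algorithm for this problem. Their proof rests on the inapproximability of the $k$-densest subgraph problem. We give a short proof that uses no outside result. A 3-SAT formula becomes a sample with one impression per literal, one impression per clause, and all bids equal to $0$ or $1$. The models that meet an evident upper bound on the revenue are exactly the satisfying assignments. The argument needs only $\mathsf{P}\neq\mathsf{NP}$, and it extends to every nondegenerate hypercube of model parameters and to unconstrained parameters.
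\end{abstract}

\section{Introduction}

Online advertising slots are often sold by second-price auction with a reserve price. The slot goes unsold if the reserve exceeds every bid. Otherwise the top bidder pays the larger of the reserve and the second bid. The seller must commit to the reserve before seeing the bids, but may base it on contextual information about the page and the user.

Huchette, Lu, Esfandiari and Mirrokni~\cite{HLEM} study how to learn a linear rule for the reserve from $n$ past auctions, called impressions. An impression is a triple $(\bfw,\bone,\btwo)$, consisting of a feature vector $\bfw\in\bbR^d$ and the two highest bids $\bone\ge\btwo\ge 0$. Given a hypercube $X=[L,U]^d$ of model parameters, the \emph{reserve price optimization problem} is
\begin{equation}\label{eqn:problem}
  \max_{\bfbeta\in X}\quad R(\bfbeta):=\frac1n\sum_{i=1}^n r(\bfw^i\cdot\bfbeta;\,\bone_i,\btwo_i),
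\end{equation}
where an impression with reserve price $v$ pays
\begin{equation}\label{eqn:reward}
  r(v;\bone,\btwo):=
  \begin{cases}
    \max\{v,\btwo\} & v\le \bone,\\
    0 & v>\bone.
  \end{cases}
\end{equation}
The maximum exists because $r$ is upper semicontinuous in $v$ and $X$ is compact. An algorithm for \eqref{eqn:problem} receives rational data and returns either a maximizer or the optimal value. Our results hold under both conventions.

Two extreme cases of the model are pointed out in~\cite{HLEM}, namely $\btwo=0$ and $\btwo=\bone$. We use one for variables and the other for clauses. With $\btwo=0$, two impressions with opposite features pay an absolute value, which pushes a parameter to an end of its range. With $\btwo=\bone$, an impression pays a fixed amount exactly when a linear inequality holds.

\subsection{Our Results}

\textbf{Hardness (Section~\ref{sec:hard}).}
We reprove Theorem~1 of~\cite{HLEM}, which says that \eqref{eqn:problem} cannot be solved in polynomial time if the Exponential Time Hypothesis (ETH) holds. Our reduction starts from 3-SAT, the problem that ETH is about, and its analysis is a single formula for the revenue. The contribution is the simplicity of this proof. NP-hardness itself can also be deduced from earlier work on pricing, which we describe below.

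\medskip\noindent
\textbf{Variants (Section~\ref{sec:variants}).}
We add two short observations, neither of which is needed for the theorem. Hardness does not depend on the choice of the bounds $L<U$, or on having bounds at all. It also persists when no bids are tied and no auction can fail.

\subsection{Related Work}

\textbf{Reserve price optimization.}
Contextual reserve prices were studied by Mohri and Mu\~noz Medina~\cite{MM}. The hardness proof in~\cite{HLEM} turns an exact algorithm for \eqref{eqn:problem} into a $1/8$-approximation for $k$-densest subgraph. It enforces a budget with many copies of one impression, rounds a fractional optimum to at most $2k$ vertices, and covers the resulting edges by $k$-vertex subgraphs. It then invokes Manurangsi's inapproximability theorem~\cite{Man}. For a different problem, that of choosing one eager reserve price per bidder, Paes Leme, P\'al and Vassilvitskii~\cite{PPV} prove NP-hardness from independent set, with one auction per vertex and one per edge.

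\medskip\noindent
\textbf{Pricing.}
The closest earlier results concern the case $\btwo=0$. With $0/1$ features and nonnegative parameters, this is item pricing for single-minded customers with unlimited supply. Item prices can be capped at the largest bid without loss, so hardness of that problem carries over to \eqref{eqn:problem}. Guruswami et al.~\cite{GHKKKM} prove it APX-hard. Briest and Krysta~\cite{BK} prove it weakly NP-hard even for nested bundles. They reduce from Partition, with a gadget of two items and three customers for each number, and ask whether all gadgets and one further customer can pay their maximum at once. Our proof asks a question of the same kind.

Liu, Paes Leme and Schneider~\cite{LPS} study linear pricing under a Euclidean norm bound, which they call Myersonian regression. They prove NP-hardness by a three-step argument from 1-in-3-SAT that uses two coordinates per variable, the occurrence counts of the variables, and a sufficiently large constant. Huh and Kandasamy~\cite{HK} derive hardness of affine pricing from the hardness of learning halfspaces with noise~\cite{GR}. These four pricing papers prove statements about approximation or about restricted instances that our theorem does not replace.

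\medskip\noindent
\textbf{Hardness.}
The two ideas behind our reduction are classical. Clauses are written as linear inequalities in Karp's reduction to $0$--$1$ integer programming~\cite{Karp}. Maximizing a norm in order to force a vertex of a cube is a standard device in nonconvex optimization; see Mangasarian and Shiau~\cite{MS}. Our observation is that the reward \eqref{eqn:reward} supplies both directly. In Section~\ref{sec:nofail} we use the known expression of a cut function as a sum of positive parts, which appears for example in Froese, Grillo and Skutella~\cite{FGS}.

\section{Hardness}\label{sec:hard}

We begin with the problem from which we reduce.

\begin{definition}[3-SAT]
The input is a formula with Boolean variables $x_1,\dots,x_d$ and $m$ clauses. Each clause is a disjunction of three literals, not necessarily distinct. The task is to decide whether some truth assignment satisfies every clause.
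\end{definition}

ETH~\cite{IP} asserts that, for some $\delta>0$, no algorithm decides 3-SAT in time $2^{\delta d}\,\mathrm{poly}(d+m)$. In particular, it forbids a polynomial time algorithm for 3-SAT.

\begin{theorem}\label{thm:hardness}
If the reserve price optimization problem \eqref{eqn:problem} can be solved in polynomial time, then so can 3-SAT, and hence ETH fails. This holds even for instances with $X=[-1,1]^d$, bids in $\{0,1\}$, and integer feature vectors of $\ell_1$-norm at most $3$.
\end{theorem}

The complete proof is in Appendix~\ref{app:hardness}, and the other proofs follow it there. It needs no inapproximability theorem, and no intermediate problem such as Partition or 1-in-3-SAT whose hardness would have to be proved first. It has no weights or constants to choose and no rounding step. Each variable is one coordinate, and each literal and each clause is one impression.

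Since 3-SAT is NP-complete and all the data are bounded integers, the theorem shows that \eqref{eqn:problem} is strongly NP-hard. Since the number of features equals the number of variables, ETH also rules out running time $2^{o(d)}\,\mathrm{poly}(n)$ on these instances.

\section{Variants}\label{sec:variants}

\subsection{The feasible region}

In~\cite{HLEM} the bounds on the parameters are tuned on validation data. No choice of bounds, other than the trivial $L=U$, makes the problem easy.

\begin{proposition}\label{prop:region}
For any fixed rationals $L<U$, problem \eqref{eqn:problem} with $X=[L,U]^d$ is NP-hard. The same is true with $X=\bbR^d$.
\end{proposition}

\subsection{The discontinuity}\label{sec:nofail}

The proof of Theorem~\ref{thm:hardness} detects a violated clause through a failed auction with tied bids. Both features can be removed at the cost of one citation: computing the maximum number of edges in a cut of a simple graph is NP-hard~\cite{GJS}.

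\begin{proposition}\label{prop:nofail}
Problem \eqref{eqn:problem} is NP-hard even when $X=[0,1]^d$, every impression has $\bone=1$ and $\btwo=0$, and every $\bfbeta\in X$ sells every impression.
\end{proposition}

\section{Conclusion and Future Directions}

The reward of a second-price auction can express both an absolute value and a linear test, and these two suffice to encode 3-SAT. Our argument concerns exact optimization in the worst case. It does not determine how well \eqref{eqn:problem} can be approximated over a hypercube, or which properties of real auction data make it tractable in practice.

\section*{Broader Impact}

This paper simplifies the proof of a known lower bound. It introduces no pricing method and uses no data.

\appendix
\section{Deferred Proofs}

\subsection{Proof of Theorem~\ref{thm:hardness}}\label{app:hardness}

\begin{proof}
Take a formula with $d$ variables and $m$ clauses. Identify the literal $x_j$ with the unit vector $\bfe_j\in\bbR^d$, and $\neg x_j$ with $-\bfe_j$. Identify truth assignments with vectors $\bfbeta\in\{-1,1\}^d$, so that $\bfl\cdot\bfbeta$ is $1$ for a true literal $\bfl$ and $-1$ for a false one. Let $X=[-1,1]^d$, and create $n=2d+m$ impressions:
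\begin{itemize}
  \item for each literal $\bfl\in\{\pm\bfe_1,\dots,\pm\bfe_d\}$, the impression $(\bfl,1,0)$;
  \item for each clause $C=\bfl_1\vee\bfl_2\vee\bfl_3$, the impression $(\bfw_C,1,1)$, where $\bfw_C=-(\bfl_1+\bfl_2+\bfl_3)$.
\end{itemize}

Let $\bfbeta\in X$. By \eqref{eqn:reward}, the impressions of $x_j$ and $\neg x_j$ together pay $\max\{\beta_j,0\}+\max\{-\beta_j,0\}=|\beta_j|$. The impression of $C$ pays $1$ if $\bfw_C\cdot\bfbeta\le 1$, and $0$ otherwise. Therefore
\begin{equation}\label{eqn:revenue}
  nR(\bfbeta)\;=\;\sum_{j=1}^d|\beta_j|\;+\;\#\{C:\bfw_C\cdot\bfbeta\le 1\}\;\le\; d+m,
\end{equation}
with equality if and only if $\bfbeta\in\{-1,1\}^d$ and $\bfw_C\cdot\bfbeta\le1$ for every clause $C$.

For $\bfbeta\in\{-1,1\}^d$, the reserve $\bfw_C\cdot\bfbeta$ is the number of false literals of $C$ minus the number of true ones, counted with repetition. This is $3$ if $C$ is violated, and at most $1$ if $C$ is satisfied. So equality holds in \eqref{eqn:revenue} exactly when $\bfbeta$ is a satisfying assignment.

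Thus the formula is satisfiable if and only if the optimal value of \eqref{eqn:problem} is $(d+m)/n$. Building the instance takes polynomial time, as does evaluating $R$ at a returned maximizer. A polynomial time algorithm for \eqref{eqn:problem} would therefore decide 3-SAT in polynomial time.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:region}}

\begin{proof}
Start from the instance of Appendix~\ref{app:hardness}, and replace each feature vector $\bfw$ by $(\bfw,-\bfw)/(U-L)\in\bbR^{2d}$. The new objective at $(\bfgamma,\bfgamma')\in[L,U]^{2d}$ equals $R(\bfbeta)$ with $\bfbeta=(\bfgamma-\bfgamma')/(U-L)$. This $\bfbeta$ ranges over exactly $[-1,1]^d$, so the optimal value is unchanged.

For $X=\bbR^d$, keep the original impressions. If $|\beta_j|>1$, then the impressions of $x_j$ and $\neg x_j$ both pay $0$. Hence $nR(\bfbeta)\le d+m-1$ outside $[-1,1]^d$, and again the optimal value is $(d+m)/n$ if and only if the formula is satisfiable.
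\end{proof}

\subsection{Proof of Proposition~\ref{prop:nofail}}

\begin{proof}
Take a simple graph with vertices $1,\dots,d$ and edge set $E\neq\emptyset$. For each edge $\{j,k\}$, create the impressions $(\bfe_j-\bfe_k,1,0)$ and $(\bfe_k-\bfe_j,1,0)$. On $X=[0,1]^d$ no reserve exceeds $1$, so every impression sells and
\[
  nR(\bfbeta)=\sum_{\{j,k\}\in E}|\beta_j-\beta_k|.
\]
This function is convex, so it attains its maximum over $X$ at a point of $\{0,1\}^d$. At any such point it counts the edges between $\{j:\beta_j=0\}$ and $\{j:\beta_j=1\}$. Hence $n$ times the optimal value of \eqref{eqn:problem} is the size of a maximum cut, which is NP-hard to compute~\cite{GJS}.
\end{proof}

\end{document}
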